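# Bayesian Transaction Fee Mechanisms for Transactions of Different Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gafni and Yaish showed that a transaction fee mechanism (TFM) can be Bayesian incentive-compatible (BIC), myopic miner incentive-compatible (MMIC) and off-chain-agreement (OCA) proof when users are i.i.d. and all transactions have the same size. We study transactions of different sizes and blocks with several resources, for i.i.d. users who may be idle. Our main result is a prior-dependent TFM that satisfies all three properties exactly, burns nothing, always selects a block of maximum value, and earns nearly the highest revenue that this allocation permits. It exists in all sufficiently large markets in which sizes are fixed, a block can hold a constant fraction of the users, and values are bounded, bounded away from zero, and either finitely supported or atomless on an interval. We also show that the Bayesian relaxation can fail. Suppose that values are continuously distributed down to zero, and that some transactions fill a whole block and have unbounded values. Then every TFM with the three properties, even one that randomizes and burns fees, either rejects all block-filling transactions or almost surely confirms at most one transaction. Finally, we show that neither the bound on sizes nor the positive minimum value can be dropped from the main result.

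**Keywords:** Auctions · Mechanism Design · Incentives

## 1 Introduction

A blockchain's TFM decides which transactions enter a block and what they pay. It has to withstand users who misreport their values, miners who omit transactions or invent them, and agreements between the two. If truthfulness must be a dominant strategy, no non-trivial TFM with finite blocks and continuous bids withstands all three [7,13]. Gafni and Yaish [14] found a way out: once truthfulness is only required in the Bayesian sense, the direct revelation of Bitcoin's pay-as-bid auction has all three properties, and is efficient.

Their result assumes that transactions have equal sizes. In practice, and in Roughgarden's original model [22], sizes vary and a block is a knapsack, possibly with several dimensions. This raises the question: *do good Bayesian TFMs exist when transactions have different sizes?*

An informal example shows the difficulty. If a large market clears at about 2 per unit of space, every comfortable winner of a pay-as-bid auction bids about 2 per unit. Suppose that two units remain, and that the candidates are a size-1 transaction worth 9 and a size-2 transaction worth 8. The miner takes the second, although a side deal with the first would create more value. A good TFM must make the miner rank *sets* of transactions by their total value, while each user's expected payment is dictated by the competition it faces.

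### 1.1 Our Approach

**TFM desiderata.** In Section 2 we extend the Bayesian model of [14] to several sizes and resources. Users are i.i.d., each is idle with positive probability, and each submits at most one bid. We call a TFM *good* if it is BIC, MMIC and OCA-proof, where agreements are compared with the truthful outcome, as in [13,14].

**Rebate auctions.** Section 3 introduces our main tool. Winners pay their bids and share a rebate, which is a convex function of the block's total value. If no group of winners receives less than it would in a block of its own, the auction is MMIC and OCA-proof (Theorem 3.2). The remaining freedom in dividing the rebate can be used to obtain BIC (Theorem 3.3).

**Possibility for large blocks.** Theorem 4.2 gives a good and fully efficient rebate auction for any number of resources and any fixed finite set of sizes. The market must be large enough, and a block must be able to hold a constant fraction of it. Values must lie between two positive constants, and be finitely supported or atomless on an interval. Bounded integer values qualify, so the two relaxations that [14] studies separately, discreteness and BIC, suffice together. The auction uses no cryptography and no burning, and its revenue is constant with overwhelming probability.

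**Impossibility for large transactions.** Theorem 5.1 covers every prior with values continuous down to zero in which block-filling transactions occur, however rarely, with unbounded values. A good TFM must either reject those transactions or almost surely confirm at most one transaction per block. This can cost half of the welfare (Corollary 5.2). Proposition 5.3 and Theorem 5.4 show that Theorem 4.2 fails if sizes may grow with the block, or if values may approach zero.

Proofs omitted from the body appear in Appendix A.

### 1.2 Related Work

Roughgarden [22] defines MMIC and OCA-proofness for transactions of varying size. Chung and Shi [8], Gafni and Yaish [13], and Chung *et al.* [7] prove impossibility results for dominant strategies. Shi *et al.* [24] prove a Bayesian impossibility for the stronger notion of side-contract-proofness (SCP). Chen *et al.* [6] obtain BIC and 1-SCP with positive revenue, but without exact MMIC. Milionis and Babel [20] give a Bayesian analysis of concurrent proposers. Work on multi-resource fees [11,25] concentrates on how to price the resources. The closest result to ours is the shading auction of [14]. We know of no earlier good and efficient TFM for congested blocks with different sizes, and of no earlier impossibility for BIC, MMIC and OCA-proofness.

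Theorem 5.1 is related to the threshold problem in package auctions. Goeree and Lien [15] prove a Bayesian impossibility for core-selecting auctions, and Rastegari *et al.* [21] prove a dominant-strategy impossibility for revenue-monotone ones. Part (a) of our theorem assumes neither core selection nor dominant strategies.

Rearranging payments without changing their interim expectations goes back to d'Aspremont and Gérard-Varet [2]. Eső and Futó [12] use this idea to make revenue constant. Theorem 3.3 is in the style of Border's theorem [3,5], and uses Shapley's description of the core of a convex game [23]. Day and Milgrom [10] connect core constraints with shill bids by buyers, and Akbarpour and Li [1] study auctioneers who cheat.

## 2 Model

### 2.1 Transaction Fee Mechanism

A block has $d$ resources with capacities $C\in\mathbb Z_{\ge0}^d$. Each transaction has a publicly visible *kind* $\theta$ from a finite set $\Theta$, which determines its nonzero size $s_\theta\in\mathbb Z_{\ge0}^d$, with $s_\theta\le C$. A *type* is a pair $a=(\theta,v)$, where $v\in V_\theta\subseteq\mathbb R_{\ge0}$ is the value of the whole transaction. Let $\mathcal T$ be the set of types.

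A *bid* is a reported type, and a *mempool* is a finite multiset of bids. A multiset *fits*, and is called a *block*, if its total size is at most $C$. We write $v(S)$ for the total value of $S$, and $D+a$ for $D$ with one more copy of $a$.

**Definition 2.1 (TFM).** The *intended allocation rule* maps each mempool to a possibly random block contained in it. Given the block $S$ that the miner publishes, the protocol confirms each $a=(\theta,v)\in S$ with probability $y(a,S)$, charges it $p(a,S)$ in expectation, and burns $\beta(S)$ in expectation. We require
$$0\le p(a,S)\le v\,y(a,S),\qquad 0\le\beta(S)\le\sum_{a\in S}p(a,S).$$
All rules are measurable and anonymous, so identical bids are treated identically in expectation.

Random confirmation and burning only strengthen our negative results. Our construction uses neither.

### 2.2 Actors

**Users.** There are $n\ge2$ users, drawn independently from a prior $\mu$. A user is *idle*, meaning that it has no transaction, with probability $q\in(0,1)$. Otherwise it has a type in $\mathcal T$. Each kind has positive probability, and its value distribution has support $V_\theta$ and finite mean. An active user submits one bid of its own kind. Its utility is its value if confirmed, minus its payment. Let $D_m$ be the truthful mempool of $m$ users.

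**Miner.** The miner may publish any block composed of real bids and its own fake bids. Its utility is the payment of the real bids minus the burn. Let $R(D)$ be its expected utility when it follows the intended rule on $D$.

**Joint utility.** The joint utility of the miner and all users is the true value of the confirmed real transactions minus the burn. Let $W(D)$ be its expectation when $D$ is truthful and the miner follows the intended rule.

### 2.3 The TFM Desiderata

Let $x(a)$ and $u(a)$ be the confirmation probability and the expected utility of a truthful user of type $a$, when everyone else is honest.

**Definition 2.2 (BIC).** A TFM is BIC if for all $\theta$ and all $v,v'\in V_\theta$,
$$u(\theta,v)\ge u(\theta,v')+(v-v')\,x(\theta,v').\tag{1}$$

**Definition 2.3 (MMIC).** A TFM is MMIC if, for every mempool $D$, no block of real and fake bids gives the miner more than $R(D)$.

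**Definition 2.4 (OCA-proof).** A TFM is OCA-proof if, for every mempool $D$ of true types, no choice of user bids, fake bids and block gives joint utility above $W(D)$.

A TFM with these three properties is *good*. It is *efficient* if on every mempool the intended outcome confirms a block of maximum value.

**Remark 2.5.** Definition 2.4 is called global SCP in [7]. The version in [22] is weaker, since it lets the reference outcome use non-truthful bids. Our positive result therefore holds for both versions. Our negative results use Definition 2.4.

## 3 Rebate Auctions

Order multisets by total value, and break ties lexicographically by multiplicities, using a fixed order on types. This total order $\succ$ is unchanged when the same multiset is added to both sides. Let $\mathrm{OPT}(D)$ be the $\succ$-largest block contained in $D$.

**Definition 3.1 (Rebate auction).** Let $\Psi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be convex, with $\Psi(0)=0$ and slopes in $[0,1]$. A rebate rule $\rho$ is *admissible* if for every block $S$ and every $T\subseteq S$,
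$$\sum_{a\in T}\rho(a,S)\ge\Psi(v(T)),\quad\text{with equality for }T=S.\tag{2}$$

- **Intended allocation rule:** include and confirm $\mathrm{OPT}(D)$, choosing uniformly among identical bids.
- **Payment rule:** a bid $a=(\theta,v)$ in block $S$ pays $v-\rho(a,S)$, for an admissible $\rho$.
- **Burning rule:** nothing is burnt.

Admissible rules exist. Order the block, and give each bid the increase in $\Psi$ caused by adding its value to that of its predecessors. Convexity gives (2), and averages of such *greedy* rules are admissible too.

**Theorem 3.2.** Every rebate auction is an efficient, MMIC and OCA-proof TFM.

*Proof.* Applying (2) to $\{a\}$ and to $S-a$ gives $0\le\rho(a,S)\le\Psi(v(S))-\Psi(v(S)-v)\le v$, so payments are valid. The joint utility is $W(D)=v(\mathrm{OPT}(D))$, which no agreement can exceed.

The function $\Phi(w)=w-\Psi(w)$ is non-decreasing, and $R(D)=\Phi(W(D))$. If the miner publishes a block whose real bids are $T\subseteq D$, then by (2) it earns at most $\Phi(v(T))\le\Phi(W(D))$. ∎

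It remains to obtain BIC. A user *wins* if its bid is allocated. The winning probability $x(a)$ does not depend on $\Psi$ or $\rho$, and it is non-decreasing in the value because the allocation maximizes welfare. We write $\Pr_a$ and $\mathbb E_a$ when the first user is conditioned to have type $a$.

For measurable $A\subseteq\mathcal T$, let $Y_A$ be the total value of the bids of $\mathrm{OPT}(D_n)$ that lie in $A$, and let $W=Y_{\mathcal T}$. Given a candidate utility function $u$, put
$$\omega(A)=\mathbb E Y_A=n\int_A v\,x\,d\mu,\qquad U(A)=n\int_A u\,d\mu .$$

**Theorem 3.3.** Suppose that values are at most $H$, that $\Psi$ is as in Definition 3.1 with $\Psi(H)=0$, and that $u\ge0$ satisfies (1). Suppose also that
$$\mathbb E\,\Psi(Y_A)\le U(A)\ \text{ for all }A,\ \text{ with equality for }A=\mathcal T,\tag{3}$$
$$u(a)\le\mathbb E_a\big[\mathbf 1[a\text{ wins}]\,(\Psi(W)-\Psi(W-v))\big]\ \text{ for all }a=(\theta,v).\tag{4}$$
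Then some rebate auction has interim utility $u$, and is therefore good.

*Proof.* A rule $\rho$ gives interim utility $\bar\rho(a)=\mathbb E_a[\mathbf 1[a\text{ wins}]\,\rho(a,\mathrm{OPT}(D_n))]$. Let $\nu$ be the finite measure on pairs $(a,S)$ defined by $\int f\,d\nu=\mathbb E\sum_{a\in\mathrm{OPT}(D_n)}f(a,\mathrm{OPT}(D_n))$.

The admissible rules form a bounded convex subset of $L^2(\nu)$. It is closed, since a limit satisfies (2) on almost every block and can be redefined on the others. The map $\rho\mapsto\bar\rho$ is bounded and linear, so the image of this set in $L^2(\mathcal T,\mu)$ is convex and weakly compact.

If $u$ is outside the image, there is an $h$ with $\int hu\,d\mu<\int h\bar\rho\,d\mu$ for every admissible $\rho$. Take the greedy rule that orders bids by decreasing $h$, averaged over ties. The winners in $A_t=\{h>t\}$ receive exactly $\Psi(Y_{A_t})$. By (3), $u-\bar\rho$ has integral zero, and
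$$\int h\,(u-\bar\rho)\,d\mu=\int_{-\infty}^{\infty}\int_{A_t}(u-\bar\rho)\,d\mu\,dt\ge0 .$$
This is a contradiction. So some admissible $\rho$ has $\bar\rho=u$ outside a null set $Z$.

Finally, redefine $\rho$ on blocks that contain exactly one bid $a\in Z$. Mix a greedy rule that puts $a$ first, giving it $\Psi(v)=0$, with one that puts it last. By (4), some mixing weight depending only on $a$ gives $\bar\rho(a)=u(a)$. Other types are unaffected, because their opponents are almost surely outside $Z$. ∎

## 4 Good and Efficient TFMs via Large Blocks

**Definition 4.1 (Floored prior).** A prior is *floored* if all values lie in $[1,H]$ for some $H$, and the value distribution of each kind either has finite support, or is atomless with an interval as its support.

The lower bound 1 is only a normalization.

**Theorem 4.2.** Fix the kinds and their sizes, a floored prior, and $c,\kappa\in(0,1)$. For all sufficiently large $n$, and every capacity vector under which $\lceil cn\rceil$ transactions of some one kind fit together, there is a good and efficient rebate auction. Moreover:

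1. Its expected revenue is $\Omega(n)$, and is at most $\kappa n$ below that of any BIC and individually rational auction with the same allocation.
2. With probability $1-e^{-\Omega(n)}$, its revenue equals a number that does not depend on the bids.

Resources that this one kind does not use may have small capacities. A resource of capacity 1, for example, models mutually exclusive transactions.

In this section $n$ is large, and all constants are uniform in $n$, in the capacities, and in the types and sets of types involved. We choose $\Psi$ to have slope 1 on typical blocks, which leaves the most freedom in dividing the rebate. The difficulty is that BIC must also hold for types that win only in exponentially rare mempools.

### 4.1 Optimal Blocks in Large Markets

We use two standard tools. The first is a sensitivity bound for integer programs, in the spirit of [9,16].

**Lemma 4.3.** There is an $L$, depending only on the sizes, such that $\mathrm{OPT}(D)$ and $\mathrm{OPT}(D+a)$ always differ in at most $L$ bids.

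Changing one user's type thus changes $Y_A$ by at most $2LH$, and McDiarmid's inequality [19] gives
$$\Pr[\,|Y_A-\omega(A)|\ge t\,]\le2e^{-t^2/(2L^2H^2n)}.\tag{5}$$
The second tool is a form of the Loomis–Whitney and Han inequalities [4,17,18].

**Lemma 4.4.** Let $E$ be a permutation-invariant event of positive probability for $N$ i.i.d. variables, and let $0<r<N$. Let the event $F$ contain every point that agrees with some point of $E$ in the first $N-r$ coordinates. Then $\Pr[F]\ge\Pr[E]^{1-r/N}$. If equality holds, then up to a null set $E=Z^N$ for some $Z$.

From these we obtain estimates that remain informative for very rare events.

**Lemma 4.5.**

- (a) Fix $\delta\in(0,1)$. If $\omega(A)\le\delta n/4$, then $\mathbb E(Y_A-\delta n)^+\le e^{-\Omega(n)}\omega(A)$.
- (b) For every small enough fixed $\delta>0$, each type has $\Pr_a[a\text{ wins},\,W\ge2\delta n]\ge x(a)/2$.
- (c) For every $b>0$ there is a $\tau>0$ such that, whenever $t<v$ lie in $V_\theta$ and $\mu(\{\theta\}\times(t,v])\ge b$,
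$$x(\theta,t)\le(2x(\theta,v))^{1+\tau}+e^{-\tau n}x(\theta,v).$$

### 4.2 Choosing the Users' Utilities

We give each type slightly more than the least utility that BIC allows. For an atomless kind with lowest value $v_0$, let
$$u(\theta,v)=\frac{q^n}{n}+\int_{v_0}^{v}x(\theta,t)\,dt .$$
For a kind with values $v_1<v_2<\cdots$, put $v_0=v_1-\frac12$, $x_0=0$ and $x_j=x(\theta,v_j)$, and let
$$u(\theta,v_k)=\sum_{j=1}^{k}(v_j-v_{j-1})\max\Big\{x_{j-1},\ \frac{\kappa}{2H}x_j^2,\ \frac{x_j}{n}\Big\}.$$
Each maximum lies in $[x_{j-1},x_j]$, so (1) holds in both cases. Let $\eta=1/(2H)$.

**Lemma 4.6.**

- (a) Every type has $u(a)\le(1-\eta)\,v\,x(a)$.
- (b) For every $\varepsilon>0$ there is a $\xi>0$ such that $x(a)\le\xi$ implies $u(a)\le\varepsilon x(a)$.
- (c) For every $\delta>0$ there is a $\gamma>0$ such that $\omega(A)\ge\delta n/8$ implies $U(A)\ge\gamma n$.
- (d) Fix $\delta\in(0,1)$. If $\omega(A)\le\delta n/8$, then $\mathbb E(Y_A-\delta n)^+\le U(A)$.

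### 4.3 Choosing the Rebate

*Proof of Theorem 4.2.* The capacity assumption gives $\omega(\mathcal T)=\Omega(n)$. Fix $\delta\in(0,1)$ small enough that Lemma 4.5(b) holds and $\delta n\le\eta\,\omega(\mathcal T)$. Take $\gamma$ from Lemma 4.6(c), and put
$$\varepsilon=\min\{\eta/2,\ \gamma/(4H)\},\qquad\zeta=\min\{\delta,\gamma\}/4,$$
$$\Psi(w)=\varepsilon\,(w-\delta n)^++(1-\varepsilon)(w-M)^+ .$$

For $M=\delta n$ we have $\mathbb E\Psi(W)\ge\omega(\mathcal T)-\delta n\ge U(\mathcal T)$, by Lemma 4.6(a). For $M=Hn$ we have $\mathbb E\Psi(W)\le\varepsilon Hn\le\gamma n/4<U(\mathcal T)$. Choose $M$ between the two so that $\mathbb E\Psi(W)=U(\mathcal T)$. Then $\mathbb E(W-M)^+\ge3\gamma n/4$, so (5) gives
$$\omega(\mathcal T)\ge M+\gamma n/2.\tag{6}$$

By (5) and Lemma 4.3, there is a sequence $e_n\to0$ such that $\Pr_a[Y_A<M+H]\le e_n$ whenever $\omega(A)\ge M+\gamma n/4$. We claim that every type satisfies
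$$u(a)\le v\Big[\frac\varepsilon4\,x(a)+(1-\varepsilon)\,(x(a)-e_n)^+\Big].\tag{7}$$
Take $\xi$ from Lemma 4.6(b), applied with $\varepsilon/4$. If $x(a)\le\xi$, the first term suffices. Otherwise the second term is at least $(1-\eta/2)(1-e_n/\xi)\,v\,x(a)$, which suffices by Lemma 4.6(a).

We now check the hypotheses of Theorem 3.3. Clearly $\Psi(H)=0$. Since $v\le H\le\delta n$,
$$\Psi(W)-\Psi(W-v)\ge v\big(\varepsilon\mathbf 1[W\ge2\delta n]+(1-\varepsilon)\mathbf 1[W\ge M+H]\big).$$
Thus Lemma 4.5(b), (6) and (7) give (4). For (3), let $B=\mathcal T\setminus A$ and consider three cases.

*Case 1: $\omega(A)\le\delta n/8$.* We have $\Psi(w)\le(w-\delta n)^+$, so Lemma 4.6(d) applies.

*Case 2: $\omega(A)>\delta n/8$ and $\omega(B)>\zeta n$.* By (5), $\mathbb E\Psi(Y_A)\le\Psi(\omega(A))+O(\sqrt n)$. If $\omega(A)\le M$, then $\Psi(\omega(A))\le\gamma n/4$, whereas $U(A)\ge\gamma n$. If $\omega(A)>M$, we use that $\Psi$ has slope 1 beyond $M$, then Jensen's inequality, and then Lemma 4.6(a):
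$$\Psi(\omega(A))=\Psi(\omega(\mathcal T))-\omega(B)\le U(\mathcal T)-\omega(B)\le U(A)-\eta\zeta n .$$
Either way, the linear slack absorbs the $O(\sqrt n)$ error.

*Case 3: $\omega(B)\le\zeta n$.* Because (3) is an equality for $\mathcal T$, we must show that $\mathbb E[\Psi(W)-\Psi(Y_A)]\ge U(B)$. From $W=Y_A+Y_B$ we get the pointwise bound
$$\Psi(W)-\Psi(Y_A)\ge\varepsilon Y_B\mathbf 1[W\ge2\delta n]-\varepsilon(Y_B-\delta n)^++(1-\varepsilon)Y_B\mathbf 1[Y_A\ge M].$$
The first term has expectation at least $\varepsilon\omega(B)/2$, by Lemma 4.5(b). The second subtracts at most $\varepsilon\omega(B)/4$, by Lemma 4.5(a). By (6), $\omega(A)\ge M+\gamma n/4$, so the third has expectation at least $(1-\varepsilon)\,n\int_B v\,(x-e_n)^+d\mu$. By (7), the sum is at least $U(B)$.

Theorem 3.3 now gives a good and efficient auction. Its expected revenue is $\omega(\mathcal T)-U(\mathcal T)\ge\eta\,\omega(\mathcal T)=\Omega(n)$.

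By (1), any BIC and individually rational auction with this allocation leaves each type at least $\int_{v_0}^vx(\theta,t)\,dt$ in the atomless case, and at least $\sum_{j\le k}(v_j-v_{j-1})x_{j-1}$ in the finite case. Our $u$ exceeds these amounts by at most $\kappa/2+H/n\le\kappa$, which proves item 1.

When $W\ge M$, the revenue is $W-\Psi(W)=\varepsilon\delta n+(1-\varepsilon)M$. Item 2 follows from (5) and (6). ∎

## 5 Limits of the Bayesian Relaxation

Call a prior *continuous from zero* if the value distribution of every kind is atomless, and its support is an interval starting at 0.

### 5.1 Transactions That Fill a Block

A kind is *blocking* if a transaction of that kind fits together with no other transaction.

**Theorem 5.1.** Let the prior be continuous from zero, and let $g$ be a blocking kind.

- (a) If $V_g=[0,\infty)$, then every good TFM either never confirms a transaction of kind $g$, or almost surely confirms at most one transaction.
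- (b) If $\sup V_g$ is at least the value of every block, and some two transactions fit together, then no good TFM is efficient.

Part (b) covers, for example, one resource with sizes $1,\dots,C$, where $C\ge2$, and per-unit values supported on $[0,1]$.

Intuitively, a blocking transaction is alone in its block, so it faces a first-price auction. Its equilibrium payment sets a minimum on what any more valuable block must pay the miner. What is left for the users covers their information rents only if transactions are never confirmed together.

*Proof.* Fix a good TFM. Write $W_m=W(D_m)$ and $G_m(t)=\Pr[W_m\le t]$. Idle users ensure that $G_m(t)>0$ for $t\ge0$.

*Step 1: the utility that users must receive.* By OCA-proofness, $W$ is non-negative and does not decrease when a bid is added. The coalition can change any one bid, so $v\mapsto W(D+(\theta,v))$ is convex, with that bid's confirmation probability as a subgradient. Also $W(D+(\theta,0))=W(D)$, because a fake bid can stand in for a user of value 0. Since (1) holds and $u(\theta,0)=0$,
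$$u(\theta,v)=\int_0^vx(\theta,t)\,dt=\mathbb E[W(D_{n-1}+(\theta,v))-W_{n-1}].\tag{8}$$
The users' total expected utility is therefore
$$n\,\mathbb E[W_n-W_{n-1}]=n\int_0^\infty(G_{n-1}-G_n)\,dt<\infty.\tag{9}$$

Each $G_m$ is continuous on $(0,\infty)$. Indeed, if $W_m=w>0$, some user has positive confirmation probability, and raising its value strictly increases $W$. Given that user's kind and the other users, this can occur at level $w$ for at most one value.

*Step 2: the utility that is available.* Let $h(v)=W(\{(g,v)\})$. As $g$ is blocking, $W(D+(g,v))=\max\{W(D),h(v)\}$.

In part (a), if $h\equiv0$, then the subgradient property shows that $g$ is never confirmed, and we are done. Otherwise $h$ is convex and continuous with $h(0)=0$, and it takes every positive value. In part (b), suppose that the TFM is efficient. A lone blocking user can then be confirmed with an arbitrarily small bid, and hence an arbitrarily small burn, so $h(v)=v$. In both cases the range of $h$ contains $(0,W(D))$ for every $D$.

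Let $w=h(v)>0$, and let $\pi(v)$ be the miner's revenue from the block $\{(g,v)\}$. The user's utility in that block is $w-\pi(v)$. By OCA-proofness, the intended rule selects this block from $D+(g,v)$ if $W(D)<w$, and selects a sub-block of $D$ if $W(D)>w$. So (8) gives
$$(w-\pi(v))\,G_{n-1}(w)=\mathbb E(w-W_{n-1})^+=\int_0^wG_{n-1}\,dt .$$
If $W(D)>w$, two applications of MMIC give $\pi(v)\le R(D+(g,v))\le R(D)$. Letting $w$ increase to $W(D)$, we bound the users' total utility on $D$:
$$W(D)-R(D)\le\frac{1}{G_{n-1}(W(D))}\int_0^{W(D)}G_{n-1}\,dt.\tag{10}$$
This also holds when $W(D)=0$.

*Step 3: comparing the two.* Apply Lemma 4.4 to $\{W_n\le t\}$ and $\{W_{n-1}\le t\}$, with $r=1$:
$$G_{n-1}\ge G_n^{\,1-1/n}.\tag{11}$$
The expectation of the right side of (10), for $D=D_n$, is thus at most
$$\int_0^\infty G_{n-1}(t)\,\mathbb E\big[\mathbf 1[W_n>t]\,G_n(W_n)^{1/n-1}\big]\,dt=n\int_0^\infty\big(G_{n-1}-G_{n-1}G_n^{1/n}\big)\,dt .$$
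This must be at least (9). But by (11), its integrand is pointwise at most that of (9). Hence (11) is an equality for every $t>0$.

*Step 4: the equality case.* By Lemma 4.4, $\{W_n\le t\}$ equals a product $Z_t^n$ up to a null set. The all-idle profile shows that $Z_t$ contains the idle state. Profiles with one active user then show that, up to a null set, its types are those with $W(\{a\})\le t$. So almost surely $W_n=\max_iW(\{a_i\})$, where idle users contribute 0.

Fix user $i$'s kind $\theta$ and almost any profile of the others, and let $m$ be their maximum. By continuity, the joint utility is $\max\{m,W(\{(\theta,v)\})\}$ for every $v\in V_\theta$. Apart from at most one value of $v$, this function has a positive subgradient only where $W(\{(\theta,v)\})>m$. At most one user can strictly exceed all the others, so almost surely at most one has a positive confirmation probability. This proves (a).

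In (b), with positive probability the mempool consists of two transactions of positive value that fit together. Confirming at most one contradicts efficiency. ∎

**Corollary 5.2.** For every $\varepsilon>0$, there is a market with one resource and two sizes in which every good TFM obtains at most a $\frac12+\varepsilon$ fraction of the optimal expected welfare.

A positive minimum value does not remove the obstacle.

**Proposition 5.3.** Consider one resource of capacity $n$. Each user, with equal probabilities, is idle, or has size 1 and a value uniform on $[1,9]$, or has size $n$ and value $1+\mathrm{Exp}(1)$. For large $n$, no good TFM is efficient.

### 5.2 Values Near Zero

Conversely, small transactions do not suffice without a minimum value, however large the block is.

**Theorem 5.4.** Let the capacity be $(K,K)$, with three kinds of sizes $(1,0)$, $(0,1)$ and $(1,1)$. Let the prior be continuous from zero, with $V_\theta=[0,H]$ for every kind. If $n>K$, no good TFM is efficient.

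## 6 Discussion

**Exact efficiency.** One can avoid different sizes by reserving a fixed number of slots for each kind. In a large market with a known prior this loses little welfare, but it turns transactions away while space is unused. Theorem 4.2 shows that, under its assumptions, no such loss is needed.

**Explicit and prior-free rules.** The miner's side of a rebate auction does not use the prior. The rebate does, and its division comes from a separation argument. We give neither an efficient algorithm for it nor a practical bound on the market size. The parameter $n$ is fixed in advance and is not read from the mempool, so fake bids cannot manipulate it.

**One resource.** Theorem 5.4 uses two resources. It remains open whether a minimum value is needed with one resource and small transactions.

**Richer users.** Users with several bids, correlated demand and order-dependent values are outside our model. Theorem 3.2 makes no distributional assumption, so rebate auctions are a natural starting point for correlated demand.

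## A Proofs

### Proof of Lemma 4.3

Let $S=\mathrm{OPT}(D)$ and $S'=\mathrm{OPT}(D+a)$, and let $I=S'\setminus S$ and $O=S\setminus S'$ as multisets. Let $i_\theta$ and $o_\theta$ count the bids of each kind in $I$ and $O$. Let $z^+$ and $z^-$ be the positive and negative parts of the size of $I$ minus the size of $O$. Then
$$\sum_\theta(i_\theta-o_\theta)s_\theta=z^+-z^-.$$
By Gordan's lemma, the non-negative integer solutions $(i,o,z^+,z^-)$ of this system are sums of members of a finite generating set. Let $L$ be the largest $\ell_1$-norm of a generator.

Decomposing our solution partitions $(I,O)$ into nonempty pieces $(I_k,O_k)$ of at most $L$ bids each. In every coordinate, the sizes of $S+I_k-O_k$ and of $S'-I_k+O_k$ lie between those of $S$ and $S'$. So both are blocks, and both are contained in $D+a$.

The block $S+I_k-O_k$ is contained in $D$ unless $I$ contains $a$ and $I_k$ holds all of these copies. This happens for at most one piece. If there were two pieces, one of them would therefore satisfy $S\succ S+I_k-O_k$, that is, $O_k\succ I_k$. Then $S'-I_k+O_k\succ S'$, a contradiction. ∎

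### Proof of Lemma 4.4

Let $\mu$ be the common law of the variables, and let $\nu$ be the law of $(X_1,\dots,X_N)$ conditioned on $E$. Put
$$d_k=\mathrm{KL}(\nu_1\|\mu)+I_\nu(X_k;X_1,\dots,X_{k-1}).$$
By the chain rule, $\mathrm{KL}(\nu_{1..k}\|\mu^k)=d_1+\dots+d_k$, which equals $\ln(1/\Pr[E])$ for $k=N$. By exchangeability, $d_k$ is non-decreasing. The measure $\nu_{1..N-r}\otimes\mu^r$ is concentrated on $F$, so
$$\ln\frac1{\Pr[F]}\le d_1+\dots+d_{N-r}\le\Big(1-\frac rN\Big)\ln\frac1{\Pr[E]} .$$
Equality forces $d_k=d_1$ for all $k$, so $\nu$ is a product of identical marginals. Its density is $\mathbf 1_E/\Pr[E]$, so $E$ is a product set up to a null set. ∎

### Proof of Lemma 4.5

We use the following switching inequality. Let $J$ be a set of types, let $K$ count the users in $J$, and let $\varphi,\varphi'\ge0$ be functions of the profile. Suppose that every profile with $K=k$ and $\varphi>0$ has at least $\ell$ users outside $J$ who are *switchable*: giving one of them any type in $J$ yields a profile whose $\varphi'$ is at least the original $\varphi$. Then
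$$\ell\,\mu(J)\,\mathbb E[\varphi;K=k]\le(k+1)\,\mathbb E[\varphi';K=k+1].\tag{12}$$
Indeed, redrawing user $j$ shows that $\mu(J)\,\mathbb E[\varphi;K=k,\ j\text{ switchable}]\le\mathbb E[\varphi';K=k+1,\ j\text{ in }J]$, and we sum over $j$.

Call a user *spare* for a mempool if it is idle, or if the optimal block omits a copy of its bid. Removing a spare user does not change the optimal block.

**Part (a).** Let $r=\lfloor\delta n/(4LH)\rfloor$ and $P=\Pr[Y_A\ge\delta n/2]$. Changing $r$ users moves $Y_A$ by at most $\delta n/2$, so Lemma 4.4 gives $\Pr[Y_A>\delta n]\le P^{1+r/n}$. Markov's inequality gives $P\le2\omega(A)/(\delta n)$, and (5) gives $P^{r/n}\le e^{-\Omega(n)}$. The claim follows from $Y_A\le Hn$.

**Part (b).** Let $J$ consist of the types of a kind that fits $\lceil cn\rceil$ times. Every resource that this kind uses has capacity at least $cn$. Let $K$ count the $n-1$ other users in $J$, and let $Q$ be the bids of $D_{n-1}+a$ outside $J$. Put $m=\lceil2\delta n\rceil$. For small $\delta$ we have $m\le\mu(J)n/4$ and $2ms_{\max}\le cn$, where $s_{\max}$ is the largest entry of any size.

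Call a profile *sparse* if no $m$ bids of $Q$ fit together. If it is sparse and $K\le m$, then all bids in $J$ can be added to any block in $Q$. The optimal block then consists of $\mathrm{OPT}(Q)$ and all bids in $J$.

Let $f_k=\Pr_a[a\text{ wins},\text{ sparse},\,K=k]$. A sparse profile with $K<m$ has at least $n/2$ other users outside $J$ who are spare for $Q$. Switching one of them into $J$ preserves sparseness and $\mathrm{OPT}(Q)$, and does not lower the probability that $a$ wins. By (12), $f_k\le f_{k+1}/2$ for $k<m$.

Values are at least 1. So $W<2\delta n$ implies that the profile is sparse with $K<m$, while $K=m$ implies $W\ge2\delta n$. Therefore
$$\Pr\nolimits_a[a\text{ wins},W<2\delta n]\le\sum_{k<m}f_k\le f_m\le\Pr\nolimits_a[a\text{ wins},W\ge2\delta n].$$

**Part (c).** Write $a=(\theta,v)$, $a'=(\theta,t)$, $J=\{\theta\}\times(t,v]$ and $D=D_{n-1}$, and let $K$ count the bids of $D$ in $J$. Let $E$ be the event that $\mathrm{OPT}(D+a')$ contains a copy of $a'$, and let $F$ be the event that $\mathrm{OPT}(D+a)$ contains a copy of $a$. Then $x(a')\le\Pr[E]$ and $\Pr[F]\le n\,x(a)$.

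On $E$, replacing $a'$ by $a$ gives a block worth more than any block in $D$, so $E\subseteq F$. We will also use that an optimal block never takes a bid while omitting a higher bid of the same kind.

*Few bids in $J$.* The event $F$ is preserved when a bid in $J$ is added. Otherwise the new optimal block would contain no bid in $J$, and so would equal the old one, which contains $a$. Hence $F$ is preserved when a user outside $J$ who is spare for $D+a$ is switched into $J$.

For a small constant $\lambda\le b/4$, put $\ell=\lceil2\lambda n\rceil$ and $m=n-1-\ell$. Let $F_0$ be the part of $F$ in which $K\le\lambda n$ and fewer than $\lambda n$ users outside $J$ are spare. On $F_0$, some $m$ users outside $J$ fit together with $a$. Let $\phi$ be the probability that $m$ independent users, each conditioned to be outside $J$, fit together with $a$. Then
$$\Pr[F_0]\le\binom{n-1}{\ell}(1-b)^m\phi .$$
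On the other hand, $F$ holds whenever all users outside $J$ fit together with $a$. Since $K\ge\ell$ with probability at least $\frac12$, we get $\Pr[F]\ge\phi/2$. For small enough $\lambda$, it follows that $\Pr[F_0]\le e^{-\Omega(n)}\Pr[F]$.

Let $f_k=\Pr[F,K=k]$. For $k\le\lambda n$, applying (12) to $F\setminus F_0$ and $F$ gives
$$f_k\le\frac{k+1}{\lambda bn}f_{k+1}+e^{-\Omega(n)}\Pr[F].$$
Put $\sigma=\lambda b/8$. Starting from any $k<\sigma n$, we can iterate this bound $\lfloor\sigma n\rfloor$ times with coefficient at most $\frac12$. Summing over these $k$,
$$\Pr[E,K<\sigma n]\le e^{-\Omega(n)}\Pr[F]\le e^{-\Omega(n)}x(a).$$

*Many bids in $J$.* Let $r=\lfloor\sigma n/(5L)\rfloor-1$, and take a profile in $E$ with $K\ge\sigma n$. All $K$ bids in $J$ belong to $\mathrm{OPT}(D+a')$. Now replace $a'$ by $a$ and change any $r$ users. By Lemma 4.3, at least $K-2L(r+1)$ bids in $J$ win, out of at most $K+r+1$. This is at least half of them.

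As $a$ is the highest type in $J$, it wins with probability at least $\frac12$ at every profile obtained in this way. Lemma 4.4 gives
$$2x(a)\ge\Pr[E,K\ge\sigma n]^{1-r/(n-1)} .$$
Combining the two estimates proves (c) for a small enough $\tau$. ∎

### Proof of Lemma 4.6

A user who is alone wins, so $x(a)\ge q^{n-1}$. Let $\Delta>0$ be the smallest gap $v_j-v_{j-1}$ among the finite kinds. Write $A_\theta$ for the part of $A$ of kind $\theta$.

**Part (a).** Both definitions give $u(a)\le(v-\frac12)\,x(a)\le(1-\eta)\,v\,x(a)$.

**Part (b).** For a finite kind,
$$u(\theta,v_k)\le H(x_{k-1}+x_k^2+x_k/n).$$
For an atomless kind,
$$u(\theta,v)\le(1/n+\varepsilon/2)\,x(\theta,v)+H\,x(\theta,v-\varepsilon/2),$$
where the last term is absent if $v-\varepsilon/2<v_0$. All atoms have mass at least some $b>0$. By compactness, so do all subintervals of length $\varepsilon/2$ of an atomless support. If $x(a)\le\xi$, Lemma 4.5(c) bounds $x_{k-1}$, or $x(\theta,v-\varepsilon/2)$, by $(2^{1+\tau}\xi^\tau+e^{-\tau n})\,x(a)$. A small enough $\xi$ gives the claim.

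**Part (c).** Let $b=\delta/(16H|\Theta|)$. Some kind has $\int_{A_\theta}x\,d\mu\ge2b$, so $B=\{a\in A_\theta:x(a)\ge b\}$ has mass at least $b$. If the kind is finite, then $u\ge\Delta\kappa b^2/(2H)$ on $B$.

If it is atomless, choose $z$ so that $B$ has mass $b/3$ below $z$. Then $x(\theta,z)\ge b$. Choose $\ell>0$ so that every interval of length $\ell$ has mass at most $b/3$. The part of $B$ above $z+\ell$ has mass at least $b/3$, and $u\ge\ell b$ there.

**Part (d).** Fix a small constant $b>0$. From each atomless kind, take the highest-valued part of $A_\theta$ with mass $\min\{b,\mu(A_\theta)\}$. Let $A'$ be the union of these parts, and let $A''=A\setminus A'$. Then
$$(Y_A-\delta n)^+\le(Y_{A'}-\delta n/2)^++(Y_{A''}-\delta n/2)^+ .$$

Let $\alpha=\mu(A')\le|\Theta|b$. The first term is positive only if at least $k=\lceil\delta n/(2H)\rceil$ users lie in $A'$, so its expectation is at most $Hn2^n\alpha^k$. For small enough $b$, this is at most $\alpha q^n/2\le U(A)/2$.

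For the second term, we show that $\omega(A'')\le O(n)\,U(A)$. Finite kinds satisfy $u\ge\Delta x/n$, which gives this bound for them. Consider an atomless kind with $\mu(A_\theta)>b$, and let $z$ be the value that separates $A'_\theta$ from $A''_\theta$. Then $\omega(A''_\theta)\le nH\,x(\theta,z)$. If $\ell>0$ is such that intervals of length $\ell$ have mass at most $b/2$, then $U(A'_\theta)\ge n\,(b/2)\,\ell\,x(\theta,z)$. So $\omega(A''_\theta)=O(U(A))$.

Lemma 4.5(a), applied with $\delta/2$, now bounds the expectation of the second term by $e^{-\Omega(n)}O(n)\,U(A)\le U(A)/2$. ∎

### Proof of Corollary 5.2

Let the capacity be $n$. With probability $\frac12$, a user has size 1 and a value uniform on $[0,1]$. With probability $\alpha<\frac12$, it has size $n$ and an exponential value with mean $1/(4\alpha)$. Otherwise it is idle.

Each kind has expected total value $n/4$, and the optimal expected welfare tends to $n/2$ as $\alpha\to0$. By Theorem 5.1(a), a good TFM obtains at most $n/4+1$. Take $n$ large, and then $\alpha$ small. ∎

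### Proof of Proposition 5.3

Suppose that a good and efficient TFM exists. Let $X$ be the total value of the small transactions, so that $X/n\to5/3$ in probability. With probability $1-e^{-\Omega(n)}$, $X$ exceeds $n$ and every blocking value is below $n$.

A small user who bids 1 therefore wins with probability $1-o(1)$ and pays at most 1. By BIC, every small type pays at most $1+o(1)$ in expectation. Blocking users win with exponentially small probability, and pay $o(1)$ in total. The expected revenue is thus at most $n/3+o(n)$.

Let $w=(5/3+o(1))n$ be the median of $X$, and let $p$ be the payment of a blocking bid $w$ in its own block. This bid wins with probability at least $\frac12-o(1)$. A blocking user of value $3n/2$ wins with probability $o(1)$ when truthful, and so has utility $o(n)$. It could bid $w$ instead, so BIC gives $p\ge3n/2-o(n)$. By OCA-proofness the burn in that block is at most 1, since a lone user could bid 1.

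Whenever $X>w$, adding this bid to $D_n$ leaves the efficient block inside $D_n$. As in Step 2 of Theorem 5.1, MMIC gives $R(D_n)\ge p-1$. The expected revenue is then at least $3n/4-o(n)$, a contradiction. ∎

### Proof of Theorem 5.4

Call the three kinds $1$, $2$ and $g$, and suppose that a good and efficient TFM exists. Let $S$ be a block of positive bids. On the mempool $S$, all of $S$ is confirmed. Its users could all bid arbitrarily little, so OCA-proofness gives $\beta(S)=0$.

On a mempool $T\subseteq S$, the miner can complete $S$ with fake bids. So MMIC gives
$$\sum_{a\in T}p(a,S)\le R(T),\qquad\text{and hence}\qquad R(S)\le R(T)+\sum_{a\in S\setminus T}R(\{a\}).\tag{13}$$
MMIC also gives $R(S')\le R(S)$ whenever $S'$ is a block and $S$ is the unique maximum-value block in $S+S'$.

By (1), $x$ is monotone, and type $(\theta,t)$ pays $t\,x(\theta,t)-\int_0^tx(\theta,z)\,dz=o(t)$ in expectation as $t\to0$. It is alone with probability $q^{n-1}$, so $R(\{(\theta,t)\})=o(t)$.

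Write $K\cdot a$ for $K$ copies of $a$, and let $f(v)=R(K\cdot(g,v))$. For small $t$ and $t<v<H-t$,
$$f(v+t)\le R\big(K\cdot(1,v-t)+K\cdot(2,3t)\big)\le R\big(K\cdot(1,v-t)\big)+o(t)\le f(v)+o(t).$$
The first and last steps compare a block with a more valuable one, and the middle step is (13). The error is uniform in $v$, so $f$ is non-increasing on $(0,H)$. Since $0\le f(v)\le Kv$, it follows that $f\equiv0$ there.

By MMIC, $R(\{(g,v)\})\le f(v)=0$. By (13), a bid $(g,v)$ with $0<v<H$ then pays nothing in any block of positive bids, so its expected payment is 0. BIC forces $x(g,\cdot)$ to be constant on $(0,H)$.

Now take $0<v<v'<H$. By efficiency, the bid $v'$ is confirmed at least as often as $v$ against every profile. Since $n>K$, with positive probability exactly $K$ other users are active, all of kind $g$ with values in $(v,v')$. There the bid $v'$ wins and the bid $v$ loses. Thus $x(g,v')>x(g,v)$, a contradiction. ∎
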